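\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title[Uniform convergence of forward-backward splitting]{On the uniform convergence and stability of forward-backward splitting for jointly sparse signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

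\begin{document}

\begin{abstract}
Forward-backward splitting for $\ell_{2,1}$-regularized least squares converges strongly even when the unknown has infinitely many columns. We ask whether this convergence is uniform in the data, and whether the limit depends stably on the data. The answer is a dichotomy, decided by a finite-dimensional condition on the sensing matrix. If the condition holds, one linear rate is valid on each bounded set of data, and the iterates and their limit share one Lipschitz constant, whether or not minimizers are unique. If it fails, the iterates have no uniform rate, the worst objective gap after $k$ steps has order $1/k$, the Lipschitz constant of the $k$-th iterate has order $\sqrt k$, and the limit is discontinuous. Gaussian matrices are almost surely of the first kind. Every underdetermined $\pm1$ matrix without parallel columns is of the second. With a single column the second behavior never occurs. We also give a problem whose truncations to $n$ columns have unique minimizers that do not converge as $n\to\infty$.
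\end{abstract}

\maketitle

%============================
\section{Introduction}

In joint sparse recovery, many vectors with a common support are measured by one matrix $A\in\R^{m\times N}$. Arrange the vectors as the columns of an array $x$. Its rows $x_1,\dots,x_N$ then belong to a real Hilbert space $\V$, which is $\R^d$ for $d$ columns and $\ell_2$ for infinitely many. Given data $u\in\V^m$, the usual convex reconstruction minimizes
\begin{equation}\label{eq:problem}
\phi_u(x)=\sum_{j=1}^N\|x_j\|+\frac12\|Ax-u\|^2,\qquad x\in\V^N.
\end{equation}
A regularization parameter can be absorbed by rescaling $A$ and $u$. Dexter, Tran and Webster \cite{DTW} proved that the forward-backward iterates $x^k$ for \eqref{eq:problem} converge strongly to a minimizer $x^\infty$ when $\V=\ell_2$.

That theorem concerns one fixed $u$. Data with infinitely many columns are only available through approximations, which raises the following question. \emph{Is the convergence uniform in $u$, and does $x^\infty$ depend stably on $u$?}

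We answer this question for every matrix. The deciding property, which we call \emph{persistence} (Definition \ref{def:pers}), concerns linear relations among the matrices $a_ja_j^\top$, where $a_j$ are the columns of $A$. As soon as there are at least $m$ columns of data, the worst case over a large ball of data and initial guesses behaves as follows (Theorem \ref{thm:main}).
\begin{center}
\begin{tabular}{lcc}
 & $A$ persistent & $A$ not persistent\\ \hline
$\|x^k-x^\infty\|$ & $O(e^{-ck})$ & $\asymp1$\\
$\phi_u(x^k)-\min\phi_u$ & $O(e^{-ck})$ & $\asymp1/k$\\
Lipschitz constant of $u\mapsto x^k$ & $O(1)$ & $\asymp\sqrt k$\\
the map $u\mapsto x^\infty$ & Lipschitz & discontinuous
\end{tabular}
\end{center}
No intermediate behavior exists. Both cases contain standard sensing matrices (Theorem \ref{thm:ensembles}). The second case is caused by the coupling of columns: for $\V=\R$, every matrix obeys the bounds of the first (Theorem \ref{thm:all}).

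\subsection{A motivating example: discretized snapshots}\label{sec:motivation}

In the application of \cite{DTW}, the rows $u_i$ are solutions of a parameterized PDE at $m$ parameter values, and $A$ samples a polynomial basis at these values. A solver returns approximations $u_h\to u$. There are thus two limits, $k\to\infty$ and $h\to0$. Strong convergence in $\V^N$ describes what happens when $h\to0$ first. A computation that iterates to convergence on each mesh takes the limits in the other order.

The order can matter, even when discretization only discards the columns beyond the $n$-th (Proposition \ref{prop:trunc}). It does not matter if $A$ is persistent, or if the snapshots are linearly independent. In both cases we obtain
\begin{equation}\label{eq:commute}
\sup_{0\le k\le\infty}\|x^k(u_h)-x^k(u)\|\le C\|u_h-u\|.
\end{equation}
Suppose, for instance, that the solution map is real analytic on a connected open parameter set and that its values span at least $m$ dimensions. The Gram determinant of the snapshots is then a nonzero analytic function of the $m$ parameter values. So \eqref{eq:commute} holds for almost every choice of these values, with $C$ depending on the choice.

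\subsection{Related works}

Strong convergence of iterative thresholding was proved in \cite{DDD} for one signal, and in \cite{FR} for finitely many jointly sparse signals. Linear rates appear in \cite{HYZ,BL,GRV}, and in \cite{DTW} when the active columns of $A$ are linearly independent. For the finite-dimensional group lasso, Tseng's error bound \cite{Tseng} gives linear convergence with no condition on the matrix; see also \cite{ZS}. This covers \eqref{eq:problem} for each fixed $u$, because the iterates stay in the span of the rows of $u$ and $x^0$. The resulting constants depend on the data. For one column, Hoffman's inequality gives constants that are uniform on bounded sets \cite{BNPS}. We determine exactly when this uniformity extends to many columns.

The sensitivity of group lasso minimizers is understood in two situations. They admit smooth local parameterizations away from exceptional data, or under nondegeneracy conditions \cite{VDPFD,PP}. There are also characterizations of when the solution map is locally single-valued and Lipschitz \cite{Nghia,CHNS}. Our bounds include the exceptional data and allow nonunique minimizers. They apply to the minimizer that the algorithm selects and to all the iterates. We have not found the bound on the Lipschitz constants of the iterates in the literature, even for one column.

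Several of our tools are borrowed. Reformulations of \eqref{eq:problem} through row norms and Gram matrices appear in \cite{SPP}. Estimate \eqref{eq:angular} is a quantitative form of the angular convergence of \cite{DTW}. Lemma \ref{lem:words} is a variant of Meshulam's theorem on products of affine projections \cite{Meshulam}, proved by an induction in the manner of \cite{AA}. Our use of Sard's theorem follows \cite{SR}. The example in Section \ref{sec:trunc} builds on the known instability of the geometric median of nearly collinear points; see \cite{DK}.

\subsection{Organization}

Section \ref{sec:setting} recalls the iteration and reduces its analysis to a family of quadratic forms on $\R^N$. Section \ref{sec:results} proves the dichotomy and gives its applications. Section \ref{sec:conclusion} discusses what remains open.

%============================
\section{Forward-backward splitting and the Gram matrix of the residual}\label{sec:setting}

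Let $\cH=\V^N$. Real matrices act on tuples of vectors in $\V$ by forming linear combinations. We write $\|\cdot\|$ for Hilbert and operator norms, and $\lambda\circ v=(\lambda_jv_j)_j$ for $\lambda\in\R^N$ and $v\in\cH$. Let $\mathcal P_\tau$ be the projection onto the ball of radius $\tau$ in $\V$. The iteration is
\begin{equation}\label{eq:fb}
z^k=x^k-\tau A^\top(Ax^k-u),\qquad x_j^{k+1}=z_j^k-\mathcal P_\tau(z_j^k).
\end{equation}

\begin{assumption}
Throughout, $A\ne0$ and the step size satisfies $0<\tau<2/\|A\|^2$.
\end{assumption}

We write $x^k(u,x^0)$ for the iterates and $x^\infty(u,x^0)$ for their limit. Let $X^*(u)$ be the set of minimizers, and let $\Delta_u=\phi_u-\min\phi_u$. Data and initial guesses have norm at most $R$. Positive constants $c,C$ may depend on $A$, $\tau$ and $R$. Unless stated otherwise, they do not depend on $\V$, $k$, $u$ or $x^0$. Comparison with $\phi_u(0)$ gives
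\[
\sum_j\|x_j^*\|\le R^2/2,\qquad \|u-Ax^*\|\le R\qquad(x^*\in X^*(u)).
\]
The next estimates are standard. The second is familiar from the Landweber method.

\begin{lemma}\label{lem:basic}
For $x^*\in X^*(u)$,
\begin{equation}\label{eq:fejer}
\|x^{k+1}-x^*\|^2+c\,\Delta_u(x^{k+1})\le\|x^k-x^*\|^2.
\end{equation}
In addition $\|x^k\|\le C$, $\Delta_u(x^k)\le C/k$, and
\begin{equation}\label{eq:sqrtk}
\|x^k(u,x^0)-x^k(u',x^0)\|\le C\sqrt k\,\|u-u'\|.
\end{equation}
\end{lemma}

\begin{proof}
The proximal gradient inequality states that, for every $x\in\cH$,
\[
2\tau\big(\phi_u(x^{k+1})-\phi_u(x)\big)\le\|x^k-x\|^2-\|x^{k+1}-x\|^2+(\tau\|A\|^2-1)\|x^{k+1}-x^k\|^2.
\]
The iteration map is averaged \cite{BC}, so $c\|x^{k+1}-x^k\|^2\le\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2$. Taking $x=x^*$ proves \eqref{eq:fejer}, and boundedness follows. Taking $x=x^k$ shows that $\Delta_u(x^k)$ is nonincreasing. Summing \eqref{eq:fejer} then gives $\Delta_u(x^k)\le C/k$.

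Let $\xi$ be the difference of the two $k$-th iterates, $w=u-u'$ and $r=A\xi-w$. Thresholding is nonexpansive, and
\[
\|\xi-\tau A^\top r\|^2\le\|\xi\|^2-\tau(2-\tau\|A\|^2)\|r\|^2-2\tau\langle w,r\rangle\le\|\xi\|^2+C\|w\|^2.
\]
Induction gives \eqref{eq:sqrtk}.
\end{proof}

For $\alpha\in\R^N$ and a symmetric $m\times m$ matrix $M$, define
\[
Z_\alpha=\sum_j\alpha_ja_ja_j^\top,\qquad s_j(M)=1-a_j^\top Ma_j,\qquad E(M)=\{j:s_j(M)=0\}.
\]
Let $\cM$ be the convex set of all $M\succeq0$ with $s_j(M)\ge0$ for every $j$.

The residual $y=u-Ax^*$ is the same for all minimizers. Put $v=A^\top y$, and let $M=M(u)=(\langle y_i,y_l\rangle)_{i,l}$ be the Gram matrix of $y$. Then $\|v_j\|^2=a_j^\top Ma_j$. The optimality conditions say that $M\in\cM$ and
\begin{equation}\label{eq:kkt}
\begin{aligned}
X^*(u)&=\{\lambda\circ v:\lambda\in\Lambda(u)\},\\
\Lambda(u)&=\{\lambda\in\R_+^N:\supp\lambda\subseteq E(M),\ (\Id+Z_\lambda)y=u\}.
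\end{aligned}
\end{equation}
Thus $\Lambda(u)$ consists of the vectors of row norms of the minimizers, and $E(M)$ is the set $E$ of \cite{DTW}. Conversely, suppose $y$ has Gram matrix $M\in\cM$ and $\lambda\ge0$ is supported in $E(M)$. Then $y$ is the residual for $u=(\Id+Z_\lambda)y$, and $\lambda\in\Lambda(u)$.

To each $M\in\cM$ we attach the nonnegative quadratic form
\begin{equation}\label{eq:q}
q_M(\alpha)=\tr(Z_\alpha MZ_\alpha)+\sum_js_j(M)\alpha_j^2.
\end{equation}
It depends affinely on $M$. When $M=M(u)$, its first term equals $\|Z_\alpha y\|^2=\|A(\alpha\circ v)\|^2$. Hence, for any $\lambda^*\in\Lambda(u)$,
\begin{equation}\label{eq:Lambda}
\Lambda(u)=(\lambda^*+\ker q_M)\cap\R_+^N.
\end{equation}
We call $\gamma\in(0,1]$ a \emph{growth constant} for $u$ if
\[
q_M(\lambda-\lambda^*)\ge\gamma\,\dist(\lambda,\Lambda(u))^2\qquad\text{for all }\lambda\in\R_+^N.
\]
The left side does not depend on the choice of $\lambda^*\in\Lambda(u)$.

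\begin{lemma}\label{lem:growth}
If $\gamma$ is a growth constant for $u$, then
\[
\Delta_u(x^k)\ge c\gamma\,\dist(x^k,X^*(u))^2,\qquad \|x^k-x^\infty\|+\Delta_u(x^k)\le Ce^{-c\gamma k}.
\]
\end{lemma}

\begin{proof}
Write $x=x^k$, $x^*=\lambda^*\circ v$, $\lambda_j=\|x_j\|$ and $d_j=\lambda_j-\langle v_j,x_j\rangle\ge0$. Expanding the squares gives
\[
\Delta_u(x)=\tfrac12\|A(x-x^*)\|^2+\sum_jd_j,\qquad \|x_j-\lambda_jv_j\|^2+s_j(M)\lambda_j^2=2\lambda_jd_j.
\]
We also have $s_j(M)\lambda_j^*=0$ and $Z_{\lambda-\lambda^*}y=A(x-x^*)-A(x-\lambda\circ v)$. Since $\lambda$ is bounded,
\[
\|x-\lambda\circ v\|^2+q_M(\lambda-\lambda^*)\le C\Delta_u(x).
\]
The first claim follows, because $\dist(x,X^*(u))\le\|x-\lambda\circ v\|+\dist(\lambda,\Lambda(u))$.

Put $\delta_k=\dist(x^k,X^*(u))$. By \eqref{eq:fejer} and the first claim, $(1+c\gamma)\delta_{k+1}^2\le\delta_k^2$. Inequality \eqref{eq:fejer} also gives $\|x^k-x^\infty\|\le2\delta_k$ and $\Delta_u(x^{k+1})\le C\delta_k^2$. This proves the second claim.
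\end{proof}

%============================
\section{Convergence and stability results}\label{sec:results}

\begin{definition}\label{def:pers}
A \emph{relation at} $M\in\cM$ is a vector $\alpha\in\R^N$ with $\supp\alpha\subseteq E(M)$ and $Z_\alpha M=0$. A set $\cK\subseteq\cM$ is \emph{persistent} if, for all $M,M'\in\cK$ and every relation $\alpha$ at $M$,
\[
\{j:\alpha_j<0\}\subseteq E(M')\quad\Longrightarrow\quad Z_\alpha M'=0.
\]
The matrix $A$ is \emph{persistent} if the whole set $\cM$ is persistent.
\end{definition}

The relations at $M$ are exactly the elements of $\ker q_M$. By \eqref{eq:Lambda}, a relation moves weight from its negative coordinates to its positive ones without changing the objective. Persistence requires that this move remain available whenever the rows that give up weight are active.

The conclusion in Definition \ref{def:pers} forces $\alpha$ to be a relation at $M'$. Indeed, $\sum_j\alpha_j=\tr(Z_\alpha M)=0$, so $\sum_j\alpha_js_j(M')=-\tr(Z_\alpha M')=0$, and each term of this sum is nonnegative. For $I\subseteq\{1,\dots,N\}$ put
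\[
\cK_I=\{M\in\cK:I\subseteq E(M)\},\qquad \Gamma_I=\{\alpha:\alpha_j\ge0\text{ for }j\notin I\}.
\]
When $\cK_I\neq\emptyset$, put $W_I=\bigcap_{M\in\cK_I}\ker q_M$. For persistent $\cK$ we have shown that
\begin{equation}\label{eq:pers}
\Gamma_I\cap\ker q_M\subseteq W_I\qquad\text{for every }M\in\cK_I.
\end{equation}

The proof of the dichotomy has three parts.
\begin{enumerate}
\item On a compact persistent set there is a common growth constant (Theorem \ref{thm:linear}).
\item The directions of the active rows then converge at a common geometric rate. This reduces the linearized iteration to finitely many types of step and bounds the sensitivity to the data (Theorem \ref{thm:derivative}).
\item If persistence fails, a line segment in $\cM$ supplies data that attain all the general upper bounds of Lemma \ref{lem:basic} (Theorem \ref{thm:main}).
\end{enumerate}
We use two classical inequalities.

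\begin{lemma}[Hoffman \cite{Hoffman}]\label{lem:hoffman}
For each subspace $W\subseteq\R^N$ there is $h_W<\infty$ such that, for all $\lambda,\lambda^*\in\R_+^N$,
\[
\dist\big(\lambda,(\lambda^*+W)\cap\R_+^N\big)\le h_W\dist(\lambda-\lambda^*,W).
\]
\end{lemma}

\begin{lemma}[{\L}ojasiewicz; see {\cite[Section 2.6]{BCR}}]\label{lem:loj}
Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set. If $g$ vanishes wherever $f$ does, then $|g|\le C|f|^\theta$ for some $C$ and some $\theta\in(0,1]$.
\end{lemma}

\subsection{Uniform linear convergence}

In this subsection and the next, constants may also depend on $\cK$.

\begin{theorem}\label{thm:linear}
Let $\cK$ be compact and persistent. If $M(u)\in\cK$, then
\[
\|x^k-x^\infty\|+\Delta_u(x^k)\le Ce^{-ck}.
\]
\end{theorem}

\begin{proof}
Fix $I$ with $\cK_I\ne\emptyset$, and let $\Gamma_I'$ be the orthogonal projection of $\Gamma_I$ onto $W_I^\perp$. This cone is polyhedral, hence closed. For $M\in\cK_I$, the form $q_M$ is invariant under translation by $W_I$. By \eqref{eq:pers} it is positive on $\Gamma_I'\setminus\{0\}$. Both $\cK_I$ and the set of unit vectors in $\Gamma_I'$ are compact, so
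\[
q_M(\alpha)\ge c\,\dist(\alpha,W_I)^2\qquad(M\in\cK_I,\ \alpha\in\Gamma_I).
\]

Now choose $\lambda^*\in\Lambda(u)$ and let $I=\supp\lambda^*$. Then $M(u)\in\cK_I$, and $\lambda-\lambda^*\in\Gamma_I$ for every $\lambda\ge0$. Moreover, $(\lambda^*+W_I)\cap\R_+^N\subseteq\Lambda(u)$ by \eqref{eq:Lambda}. Lemma \ref{lem:hoffman} therefore yields a growth constant that depends only on $A$, $\cK$ and $I$. There are finitely many sets $I$, and Lemma \ref{lem:growth} completes the proof.
\end{proof}

\subsection{Lipschitz dependence on the data}

The linearization of \eqref{eq:fb} need not be a contraction. It can also switch repeatedly, because a row may cross the threshold many times. The next lemma shows that forcing terms do not accumulate in such a system.

\begin{lemma}\label{lem:words}
Let $\cL$ be a finite family of closed subspaces of a Hilbert space. Suppose that $\kappa\ge1$ satisfies
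\[
\dist\Big(\xi,\bigcap_{L\in\cL'}L\Big)\le\kappa\max_{L\in\cL'}\dist(\xi,L)
\]
for all $\xi$ and all nonempty $\cL'\subseteq\cL$. Fix $0\le\varrho<1$. Call $\xi\mapsto Q\xi+b$ a step with label $L\in\cL$ if
\[
Q|_L=\Id,\quad QL^\perp\subseteq L^\perp,\quad\|Q|_{L^\perp}\|\le\varrho,\quad b\in L^\perp,\quad\|b\|\le1.
\]
Then every finite composition $T$ of steps satisfies $\|T\xi\|\le\|\xi\|+B$, where $B$ depends only on $|\cL|$, $\kappa$ and $\varrho$.
\end{lemma}

\begin{proof}
The linear part $Q$ of a composition has norm at most one, so it suffices to bound $T0$. Put $\delta_Q(\xi)=(\|\xi\|^2-\|Q\xi\|^2)^{1/2}$. We show by induction on $r$ that compositions with at most $r$ distinct labels satisfy
\[
\|\xi-Q\xi\|\le K_r\,\delta_Q(\xi),\qquad\|T0\|\le B_r.
\]
The empty composition gives $K_0=B_0=0$.

Consider a composition with exactly $r$ labels, and let $L$ be their intersection. The linear part of every step fixes $L$ pointwise and preserves $L^\perp$. Every offset lies in $L^\perp$. Cut the composition into consecutive blocks, ending each block as soon as all $r$ labels have occurred in it. There may be a remainder with fewer labels.

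Let $Q'$ be the linear part of one block, and apply the linear parts of its steps successively to a vector $\xi$. Each proper initial segment has fewer than $r$ labels. So the input $\xi'$ of any step lies within $K_{r-1}\delta_{Q'}(\xi)$ of $\xi$. If that step has label $L'$, then also $(1-\varrho^2)\dist(\xi',L')^2\le\delta_{Q'}(\xi)^2$. Since every label occurs,
\[
\dist(\xi,L)\le c_r\delta_{Q'}(\xi),\qquad c_r=\kappa\big(K_{r-1}+(1-\varrho^2)^{-1/2}\big).
\]
Applied to the first block, this gives $\|\xi-Q\xi\|\le2\dist(\xi,L)\le2c_r\delta_Q(\xi)$. We may therefore take $K_r=2c_r$.

The same estimate shows that each block contracts $L^\perp$ by the factor $\varrho_r=(1-c_r^{-2})^{1/2}<1$. Each block also maps $0$ to a vector of $L^\perp$ of norm at most $B_{r-1}+1$. Summing a geometric series and adding the remainder, we may take $B_r=(B_{r-1}+1)/(1-\varrho_r)+B_{r-1}$.
\end{proof}

\begin{theorem}\label{thm:derivative}
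Let $\cK$ be compact, semialgebraic and persistent, and let $M(u)\in\cK$. For every $w\in\V^m$ and every $k$, the right derivative
\[
\xi^k=\frac{d}{dt}\Big|_{t=0+}x^k(u+tw,x^0)
\]
exists and satisfies $\|\xi^k\|\le C\|w\|$.
\end{theorem}

\begin{proof}
We may assume $\|w\|=1$. Write $\hat z=z/\|z\|$ for $z\neq 0$.

\emph{Step 1: linearization.} Consider the directional derivative of the Lipschitz map $z\mapsto z-\mathcal P_\tau(z)$ in a direction $h$. It is zero if $\|z\|<\tau$, or if $\|z\|=\tau$ and $\langle z,h\rangle\le0$. Otherwise it equals
\begin{equation}\label{eq:jac}
\langle h,\hat z\rangle\hat z+\Big(1-\frac\tau{\|z\|}\Big)\big(h-\langle h,\hat z\rangle\hat z\big).
\end{equation}
The chain rule holds for directional derivatives of Lipschitz maps. Thus $\xi^0=0$ and
\[
\xi^{k+1}=Q_k\xi^k+b_k,\qquad Q_k=D_k(\Id-\tau A^\top A),\qquad b_k=\tau D_kA^\top w.
\]
Here $D_k$ acts by \eqref{eq:jac}, with $z=z_j^k$, on the rows in some set $I_k\subseteq\{j:\|z_j^k\|\ge\tau\}$. It annihilates the other rows. In particular $D_k$ is self-adjoint, $\|D_k\|\le1$ and $\|Q_k\|\le1$.

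\emph{Step 2: freezing the directions.} Let $z^\infty=x^\infty+\tau v$. Then $\mathcal P_\tau(z_j^\infty)=\tau v_j$ and $\|z^k-z^\infty\|\le\|x^k-x^\infty\|$. Let $n_j=\hat v_j$, or any unit vector if $v_j=0$. For $j\in I_k$ we have $\mathcal P_\tau(z_j^k)=\tau\hat z_j^k$. Theorem \ref{thm:linear} gives $\|\hat z_j^k-v_j\|\le Ce^{-ck}$, and hence
\begin{equation}\label{eq:angular}
\|\hat z_j^k-n_j\|+\|v_j-n_j\|+s_j(M)\le Ce^{-ck}\qquad(j\in I_k),
\end{equation}
where $M=M(u)$.

If $\cK_I$ is empty, then $\sum_{j\in I}s_j$ has a positive minimum on $\cK$. So $\cK_{I_k}\neq\emptyset$ for all $k\ge k_0$, where $k_0$ depends only on $A,\tau,R,\cK$. Apply Lemma \ref{lem:loj} to $f=\sum_{j\in I}s_j$ and $g=\dist(\cdot,\cK_I)$. It gives $M_k\in\cK_{I_k}$ with $\|M-M_k\|\le Ce^{-ck}$, after changing $c$ and $C$.

Let $\bar D_k$ be obtained from $D_k$ by replacing each $\hat z_j^k$ by $n_j$. Let $\R^I$ denote the vectors supported in $I$. Recall that $\|A(\alpha\circ v)\|^2=\tr(Z_\alpha MZ_\alpha)$. With $\varepsilon_k=Ce^{-ck}$ for suitable constants, we obtain
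\begin{equation}\label{eq:freeze}
\|D_k-\bar D_k\|\le\varepsilon_k,\qquad\big|\|A(\alpha\circ n)\|-q_{M_k}(\alpha)^{1/2}\big|\le\varepsilon_k\|\alpha\|\quad(\alpha\in\R^{I_k}).
\end{equation}

\emph{Step 3: neutral and contracting directions.} Put $U_I=W_I\cap\R^I$. By \eqref{eq:pers}, this is the kernel of $q_{M'}$ on $\R^I$ for every $M'\in\cK_I$. By compactness, $q_{M'}(\alpha)\ge c\|\alpha\|^2$ for $\alpha\in\R^I\cap U_I^\perp$, uniformly in $M'\in\cK_I$.

Let $L_I=\{\alpha\circ n:\alpha\in U_I\}$. Let $P_k$ be the orthogonal projection onto $L_{I_k}$, and $\Pi_k$ the orthogonal projection onto $\{\alpha\circ n:\alpha\in\R^{I_k}\}$. The operator $\bar D_k$ is the identity on the range of $\Pi_k$. Since $z^k$ is bounded, its norm on $\ker\Pi_k$ is at most a constant $\beta<1$. By \eqref{eq:freeze}, $\|AP_k\|\le\varepsilon_k$. Consequently
\begin{equation}\label{eq:neutral}
\|Q_kP_k-P_k\|+\|P_kQ_k-P_k\|+\|P_kb_k\|\le C\varepsilon_k.
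\end{equation}

Now let $\xi\perp L_{I_k}$ and $\zeta=(\Id-\tau A^\top A)\xi$. Then $\Pi_k\xi=\alpha\circ n$ with $\alpha\perp U_{I_k}$. After increasing $k_0$, \eqref{eq:freeze} gives $\|A\Pi_k\xi\|\ge c\|\Pi_k\xi\|$. Therefore
\[
\|\xi\|\le C\big(\|A\xi\|+\|(\Id-\Pi_k)\xi\|\big)\le C\big(\|A\xi\|+\|(\Id-\Pi_k)\zeta\|\big).
\]
It follows that
\[
\|\xi\|^2-\|\bar D_k\zeta\|^2\ge\tau(2-\tau\|A\|^2)\|A\xi\|^2+(1-\beta^2)\|(\Id-\Pi_k)\zeta\|^2\ge c\|\xi\|^2.
\]
Increasing $k_0$ once more, we get $\|Q_k\xi\|\le\varrho\|\xi\|$ for $k\geq k_0$, with a constant $\varrho<1$.

\emph{Step 4: comparison.} For $k\ge k_0$ set
\[
\tilde Q_k=P_k+(\Id-P_k)Q_k(\Id-P_k),\qquad\tilde b_k=(\Id-P_k)b_k.
\]
Define $\tilde\xi^{k+1}=\tilde Q_k\tilde\xi^k+\tilde b_k$, starting from $\tilde\xi^{k_0}=\xi^{k_0}$. After dividing the offsets by $\tau\|A\|$, these maps are steps in the sense of Lemma \ref{lem:words}, with labels $L_{I_k}$.

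The spaces $L_I$ are the images of the fixed spaces $U_I\subseteq\R^N$ under the isometry $\alpha\mapsto\alpha\circ n$. A constant $\kappa\ge1$ exists for the $U_I$, since seminorms on $\R^N$ with the same kernel are equivalent. It also works for the $L_I$, because the component orthogonal to the range of the isometry adds the same amount to every squared distance.

By \eqref{eq:sqrtk}, $\|\xi^k\|\le C$ for $k\le k_0$. Lemma \ref{lem:words} now gives $\sup_k\|\tilde\xi^k\|\le C$. Finally,
\[
\xi^{k+1}-\tilde\xi^{k+1}=Q_k(\xi^k-\tilde\xi^k)+(Q_k-\tilde Q_k)\tilde\xi^k+P_kb_k.
\]
By \eqref{eq:neutral}, the last two terms have norm at most $C\varepsilon_k$. Since $\|Q_k\|\le1$ and $\sum_k\varepsilon_k\le C$, the theorem follows.
\end{proof}

\subsection{The dichotomy}

Taking suprema over $\|u\|,\|u'\|,\|x^0\|\le R$ with $u\neq u'$, define
\[
\mathsf e_k=\sup\|x^k-x^\infty\|,\quad\mathsf g_k=\sup\Delta_u(x^k),\quad\mathsf L_k=\sup\frac{\|x^k(u,x^0)-x^k(u',x^0)\|}{\|u-u'\|}.
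\]

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose $A$ is persistent. For every $R$ there are constants $c,C$, independent of $\V$, such that
\[
\mathsf e_k+\mathsf g_k\le Ce^{-ck}\quad(k<\infty),\qquad\mathsf L_k\le C\quad(k\le\infty).
\]
\item[(b)] Suppose $A$ is not persistent and $\dim\V\ge m$. For every sufficiently large $R$,
\[
\mathsf e_k\asymp1,\qquad\mathsf g_k\asymp1/k,\qquad\mathsf L_k\asymp\sqrt k\qquad(k\to\infty).
\]
Moreover, $u\mapsto x^\infty(u,x^0)$ is discontinuous for some $x^0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Theorems \ref{thm:linear} and \ref{thm:derivative} to $\cK=\{M\in\cM:\tr M\le R^2\}$. Along the segment from $u$ to $u'$, the $k$-th iterate is continuous and has right derivative of norm at most $C\|u-u'\|$. The mean value inequality bounds $\mathsf L_k$ for finite $k$, and the bound passes to the limit.

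(b) The upper bounds are in Lemma \ref{lem:basic}. For the lower bounds, choose $M_0,M_1\in\cM$ and a vector $\alpha$, with positive and negative parts $\alpha^\pm\geq 0$, such that
\[
q_{M_0}(\alpha)=0,\qquad\supp\alpha^-\subseteq E(M_1),\qquad q_{M_1}(\alpha)>0.
\]
Choose $e\in\V^m$ whose Gram matrix is the orthogonal projection onto the range of $M_0+M_1$. This requires only $\dim\V\ge\rank(M_0+M_1)$. For $0\le t\le1/2$ put
\begin{equation}\label{eq:path}
M_t=(1-t)M_0+tM_1,\qquad y_t=M_t^{1/2}e,\qquad u_t=(\Id+Z_{\alpha^-})y_t.
\end{equation}
Then $y_t$ has Gram matrix $M_t\in\cM$, and $\supp\alpha^-\subseteq E(M_t)$. So $M(u_t)=M_t$ and $\alpha^-\in\Lambda(u_t)$. The inequality $\|M_t^{1/2}-M_0^{1/2}\|\le\|M_t-M_0\|^{1/2}$ \cite[Section X.1]{Bhatia} gives
\begin{equation}\label{eq:ut}
\|u_t-u_0\|\le C\sqrt t.
\end{equation}
By \eqref{eq:Lambda}, $\bar x=\alpha^+\circ A^\top y_0$ is a minimizer for $u_0$ with row norms $\alpha^+$. In particular, $x^k(u_0,\bar x)=\bar x$ for every $k$. Take $R$ large enough to bound $\bar x$ and all the $u_t$.

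For $0<t\le1/2$, the form $q_{M_t}=(1-t)q_{M_0}+tq_{M_1}$ has kernel $W=\ker q_{M_0}\cap\ker q_{M_1}$. Thus $\Lambda(u_t)=(\alpha^-+W)\cap\R_+^N$. Since $\alpha\notin W$, comparison of row norms gives
\begin{equation}\label{eq:far}
\dist(\bar x,X^*(u_t))\ge\delta:=\dist(\alpha,W)>0.
\end{equation}
This proves that $x^\infty(\cdot,\bar x)$ is discontinuous at $u_0$. Also, $q_{M_t}\ge t(q_{M_0}+q_{M_1})\ge ct\,\dist(\cdot,W)^2$. By Lemma \ref{lem:hoffman}, $u_t$ has growth constant $ct$.

First take $t=\varepsilon/k$, with $\varepsilon>0$ a small constant. By \eqref{eq:sqrtk} and \eqref{eq:ut}, $x^k(u_t,\bar x)$ is within $\delta/2$ of $\bar x$. Its distance to $X^*(u_t)$ is therefore at least $\delta/2$. Hence $\mathsf e_k\ge\delta/2$, and Lemma \ref{lem:growth} gives $\mathsf g_k\ge c/k$.

Next take $t=T/k$, with $T$ a large constant and $k\ge2T$. By Lemma \ref{lem:growth}, $x^k(u_t,\bar x)$ is within $Ce^{-cT}\le\delta/2$ of $X^*(u_t)$. By \eqref{eq:far} and \eqref{eq:ut},
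\[
\|x^k(u_t,\bar x)-x^k(u_0,\bar x)\|\ge\delta/2\ge c\sqrt k\,\|u_t-u_0\|.\qedhere
\]
\end{proof}

\subsection{Results for arbitrary matrices}

Let $\sigma(u)$ be the smallest singular value of the data, that is, the minimum of $\|\sum_i\eta_iu_i\|$ over unit vectors $\eta\in\R^m$.

\begin{theorem}\label{thm:all}
Let $A$ be any nonzero matrix.
\begin{enumerate}
\item[(a)] If $\V=\R$, the bounds of Theorem \ref{thm:main}(a) hold.
\item[(b)] If $\sigma=\sigma(u)>0$, then $\|x^k-x^\infty\|\le Ce^{-c\sigma^2k}$. Moreover, with a constant that also depends on $\sigma$,
\[
\sup_{k\le\infty}\|x^k(u',x^0)-x^k(u,x^0)\|\le C_\sigma\|u'-u\|\qquad(\|u'\|\le R).
\]
\item[(c)] Fix $\V$, of any dimension. Either $\mathsf e_k$ decays geometrically for every $R$, or $\inf_k\mathsf e_k>0$ for some $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Every $M(u)$ belongs to one of the compact semialgebraic sets
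\[
\cK^\omega=\{yy^\top:\|y\|\le R,\ 0\le\omega_ja_j^\top y\le1\text{ for all }j\},\qquad\omega\in\{\pm1\}^N.
\]
It suffices to show that each is persistent. Let $y,y'$ represent two of its elements, and let $\alpha$ be a relation at $yy^\top$. Then $\sum_j\alpha_j\omega_ja_j=0$. Pairing with $y-y'$ gives $\sum_j\alpha_j(1-\omega_ja_j^\top y')=0$. If $\supp\alpha^-\subseteq E(y'y'^\top)$, every term is nonnegative, so all of them vanish. Hence $Z_\alpha y'=\sum_j\alpha_j\omega_ja_j=0$.

(b) We have $u=(\Id+Z_{\lambda^*})y$ with $\lambda^*$ bounded, so $M=M(u)\succeq c\sigma^2\Id$. Also,
\begin{equation}\label{eq:trace}
\sum_j\alpha_j=\tr(Z_\alpha M)+\sum_j\alpha_js_j(M).
\end{equation}
These two facts and $0\le s_j(M)\le1$ give
\[
q_M(\alpha)\ge c\sigma^2\Big(\|Z_\alpha\|^2+\Big(\sum_j\alpha_j\Big)^2\Big)\ge c\sigma^2\dist(\alpha,W)^2,
\]
where $W=\{\alpha:Z_\alpha=0,\ \sum_j\alpha_j=0\}$. If $\lambda\ge0$ and $\lambda-\lambda^*\in W$, then \eqref{eq:trace} gives $\sum_j\lambda_js_j(M)=0$, so $\lambda\in\Lambda(u)$. By Lemma \ref{lem:hoffman}, $c\sigma^2$ is a growth constant. This proves the rate.

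If $\|u'-u\|\le\sigma/2$, all data between $u$ and $u'$ have smallest singular value at least $\sigma/2$. Their residual Gram matrices lie in $\{M\in\cM:M\succeq c\sigma^2\Id,\ \tr M\le R^2\}$. This set is persistent, because its relations satisfy $Z_\alpha=0$. Theorem \ref{thm:derivative} gives the Lipschitz estimate. For $\|u'-u\|>\sigma/2$, the estimate follows from boundedness of the iterates.

(c) By Theorem \ref{thm:main} and the monotonicity of $\mathsf e_k$, we may assume $\dim\V<\infty$. Suppose geometric decay fails for some $R$. Then the ball of data has no common growth constant. So there are data $u_n$, with residuals $y_n$ and Gram matrices $M_n$, and vectors $\lambda_n\in\R^N_+\setminus\Lambda(u_n)$ such that
\[
q_{M_n}(\alpha_n)\to0,\qquad\alpha_n=\frac{\lambda_n-\lambda_n^*}{\|\lambda_n-\lambda_n^*\|}.
\]
Here $\lambda_n^*$ is the point of $\Lambda(u_n)$ nearest to $\lambda_n$. Pass to a subsequence along which $I=\supp\lambda_n^*$ is fixed, $y_n\to y$ and $\alpha_n\to\alpha\in\Gamma_I$.

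Let $\mathbf 1_I$ be the indicator vector of $I$. Put $u_n'=(\Id+Z_{\mathbf 1_I})y_n$ and $u'=\lim u_n'$. The tangent cones of $\Lambda(u_n')$ at $\mathbf 1_I$ and of $\Lambda(u_n)$ at $\lambda_n^*$ both equal $\Gamma_I\cap\ker q_{M_n}$. The unit vector $\alpha_n$ lies in the polar of this cone, so $\dist(\mathbf 1_I+\alpha_n,\Lambda(u_n'))=1$. On the other hand, $\mathbf 1_I+\alpha\in\Lambda(u')$ by \eqref{eq:Lambda}. Let $\bar x$ be the corresponding minimizer. Then $\liminf_n\dist(\bar x,X^*(u_n'))\ge1$, while $x^k(u_n',\bar x)\to\bar x$ for each fixed $k$. On a larger ball, therefore, $\mathsf e_k\ge1$ for all $k$.
\end{proof}

\subsection{Standard sensing matrices}

\begin{theorem}\label{thm:ensembles}
\leavevmode
\begin{enumerate}
\item[(a)] For every $A$ and almost every $w\in(0,\infty)^N$, the matrix $A\diag(w)$ is persistent. In particular, a Gaussian matrix is almost surely persistent.
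\item[(b)] Let $m\ge2$. A matrix with independent columns, uniformly distributed on the unit sphere, is almost surely persistent. If $N>m(m+1)/2$ and $\dim\V\ge m$, it nevertheless has data with nonunique minimizers.
\item[(c)] Suppose that all entries of $A$ have the same modulus, no two columns are parallel, and $\ker A\ne\{0\}$. Then $A$ is not persistent. The conclusions of Theorem \ref{thm:main}(b) hold whenever $\dim\V\ge2$, even with $x^0=0$ fixed. No selection $u\mapsto x(u)\in X^*(u)$ is continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
For a nonempty set $I$, define $\Theta_I(Y)=(\|Y^\top a_j\|^2)_{j\in I}$ on $\R^{m\times m}$. A vector $\alpha\in\R^I$ annihilates the range of its differential exactly when $Z_\alpha Y=0$, or equivalently $Z_\alpha YY^\top=0$.

(a) A nonzero relation for $A\diag(w)$ with support $I$ makes $(w_j^{-2})_{j\in I}$ a critical value of $\Theta_I$. By Sard's theorem, almost every $w$ admits no nonzero relation. The set of persistent matrices is semialgebraic, hence measurable. Fubini's theorem shows that it has full measure.

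(b) Regard $\Theta_I$ as a function of both $Y$ and the unit vectors $a_j$. Restrict it to the open set where the $a_j$ are in general linear position and $M=YY^\top\ne\Id$. Suppose $\Theta_I=(1,\dots,1)$ and $\alpha$ annihilates the full differential. Varying $a_j$ on the sphere shows that $Ma_j=a_j$ whenever $\alpha_j\ne0$. These $a_j$ lie in a proper subspace, so they are linearly independent. Since $Y^\top a_j\neq0$, the equation $Z_\alpha Y=0$ forces $\alpha=0$.

Thus $(1,\dots,1)$ is a regular value. By the parametric form of Sard's theorem, for almost every $A$ it is a regular value of $Y\mapsto\Theta_I(Y)$ on $\{YY^\top\neq\Id\}$, for every $I$. All nonzero relations then occur at $M=\Id$ and satisfy $Z_\alpha=0$. This proves persistence.

If $N>m(m+1)/2$, some $\alpha\ne0$ has $Z_\alpha=0$. Take $y$ with orthonormal rows and $\lambda$ with positive entries. By \eqref{eq:Lambda}, the data $(\Id+Z_\lambda)y$ have more than one minimizer.

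(c) Let $\nu$ be the common modulus, and let $\mathbf e_i$ be the coordinate vectors of $\R^m$. Changing the signs of columns does not affect $Z_\alpha$ or $\cM$. To find a relation, we may therefore assume that the first row is constant and positive. Then $Z_\alpha\mathbf e_1=\nu A\alpha$.

Suppose $Z_\alpha=0$ for every $\alpha\in\ker A$. Then the entrywise product of any two rows lies in the row space. The row space is thus an algebra of functions on $\{1,\dots,N\}$ that contains the constants and separates points. It must be all of $\R^N$, which contradicts $\ker A\ne\{0\}$. Hence there are $\alpha$ and $i$ with $Z_\alpha\mathbf e_1=0$ and $Z_\alpha\mathbf e_i\ne0$.

Take $M_0=\nu^{-2}\mathbf e_1\mathbf e_1^\top$ and $M_1=\nu^{-2}\mathbf e_i\mathbf e_i^\top$. All indices are active at both matrices, so persistence fails. Construction \eqref{eq:path} needs only two dimensions, and it applies to both $\alpha$ and $-\alpha$. It gives data $u_t^\pm=(\Id+Z_{\alpha^\pm})y_t$ with $u_0^+=u_0^-$. For $t>0$, they have growth constant $ct$ and satisfy
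\[
\|u_t^+-u_t^-\|\le C\sqrt t,\qquad\dist\big(X^*(u_t^+),X^*(u_t^-)\big)\ge\delta=\dist(\alpha,W)>0.
\]
This excludes a continuous selection.

Start both iterations at zero. For $t=\varepsilon/k$, their $k$-th iterates differ by at most $\delta/2$. So one of them is at distance at least $\delta/4$ from its own solution set. Together with Lemma \ref{lem:growth}, this gives the lower bounds on $\mathsf e_k$ and $\mathsf g_k$. For $t=T/k$, each iterate is within $\delta/4$ of its solution set, so they differ by at least $\delta/2$. This gives the lower bound on $\mathsf L_k$.
\end{proof}

Part (c) covers underdetermined Bernoulli and subsampled Hadamard matrices without parallel columns. When $\dim\V\ge m$, its proof also works with $M_1=\Id/(m\nu^2)$. In that case $\sigma(u_t^\pm)^2\ge ct$, and one of the two runs needs at least $c/t$ iterations to reach a fixed accuracy. So the power $\sigma^2$ in Theorem \ref{thm:all}(b) cannot be lowered.

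\subsection{Truncating the columns}\label{sec:trunc}

Let $\V=\ell_2$, and let $\pi_n$ set all columns after the $n$-th to zero.

\begin{proposition}\label{prop:trunc}
There are $A\in\R^{5\times6}$ and $u\in\ell_2^5$ such that $\phi_{\pi_nu}$ has a unique minimizer for each $n\ge3$, and these minimizers do not converge. Hence, for every $x^0$, the limit $\lim_k\lim_nx^k(\pi_nu,x^0)$ exists and $\lim_n\lim_kx^k(\pi_nu,x^0)$ does not.
\end{proposition}

\begin{proof}
Let $e$ be the first coordinate vector of $\ell_2$. Choose a unit vector $f$ supported on the even indices, with $\|\pi_nf\|=1-4^{-n}$ for even $n$. Choose a unit vector $g$ supported on the odd indices $n\ge3$, with $\|\pi_ng\|=1-4^{-n}$ for these $n$. Put
\[
A=\begin{pmatrix}1&1&1&1&0&0\\1&-1&0&0&1&0\\0&0&1&-1&0&1\\0&0&0&0&1&0\\0&0&0&0&0&1\end{pmatrix},\qquad u=\begin{pmatrix}2e\\f\\g\\2f\\2g\end{pmatrix}.
\]
Write $\pi_nf=(1-a)f'$ and $\pi_ng=(1-b)g'$, where $e,f',g'$ are orthonormal. For odd $n\ge3$ we have $0<a=4b\le1/16$. By the intermediate value theorem, there is $p\in(1,2)$ such that
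\[
\eta_0=\frac2{1+p},\qquad\eta_1=\frac a{2+p}\qquad\text{satisfy}\qquad\eta_0^2+\eta_1^2=1.
\]
Put $\eta_2=b/2$, so that $\eta_2<\eta_1$, and set
\begin{align*}
y&=\big(\eta_0e,\ \eta_1f',\ \eta_2g',\ (1-\eta_1)f',\ (1-\eta_2)g'\big),\\
\lambda&=\big(p/2,\ p/2,\ 0,\ 0,\ 1-2a+\eta_1,\ 1-2b+\eta_2\big).
\end{align*}
The rows of $v=A^\top y$ are $\eta_0e\pm\eta_1f'$, $\eta_0e\pm\eta_2g'$, $f'$ and $g'$. Their norms are at most one, with equality exactly on $\{1,2,5,6\}$. Substitution gives $y+A(\lambda\circ v)=\pi_nu$. Thus $\lambda\circ v$ is a minimizer. It is unique, since $a_1,a_2,a_5,a_6$ are linearly independent. Its first row has norm $p/2>1/2$.

For even $n\geq4$ we have $b=4a$. By symmetry, the unique minimizer is supported on $\{3,4,5,6\}$, so its first row vanishes. The minimizers therefore do not converge. The other iterated limit equals $x^\infty(u,x^0)$ by \eqref{eq:sqrtk}.
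\end{proof}

Each of these truncated problems satisfies the hypothesis of the linear convergence theorem of \cite{DTW}. That hypothesis can thus hold at every resolution while the computed solutions fail to converge.

%============================
\section{Concluding remarks}\label{sec:conclusion}

With infinitely many columns, continuity of the forward-backward limit in the data, uniform convergence, uniform linear convergence and a common Lipschitz bound for the iterates are all equivalent to persistence of $A$. The proof uses many columns to realize every matrix in the convex set $\cM$ as the Gram matrix of a residual. A step of length $t$ in $\cM$ moves the data by at most a multiple of $\sqrt t$ and can create a time scale of order $1/t$. This accounts for the exact orders in the unstable case.

For parameterized PDEs, linear independence of the snapshots justifies exchanging the two limits. The guaranteed rate, however, degrades with their smallest singular value. An arbitrarily small generic rescaling of the columns of $A$ makes the bounds uniform. Early stopping is another remedy. Each fixed $u$ has a growth constant by Lemma \ref{lem:hoffman}. So, by \eqref{eq:sqrtk}, a suitable multiple of $\log(1/\delta)$ iterations on data of accuracy $\delta$ approximates $x^\infty(u,x^0)$ with error $O(\delta\sqrt{\log(1/\delta)})$, where the constants depend on $u$.

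Three questions remain. Our constants come from compactness, and we have not estimated them in terms of $m$ and $N$. We have not decided whether unscaled Legendre or Chebyshev sampling matrices are almost surely persistent. Finally, for $2\le\dim\V<m$, Theorem \ref{thm:all}(c) gives the alternative for the error, but we have not classified the growth of the Lipschitz constants.

\end{document}
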